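# A dimension-free approximation guarantee for dense bi-clique extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense bi-cliques in an $m\times n$ nonnegative association matrix can be extracted by maximizing total weight divided by $(|S||T|)^{1-1/\lambda}$ over row sets $S$ and column sets $T$. For $\lambda>2$, the greedy algorithm of Wu et al. (2021) has approximation ratio $2(mn)^{(1/\lambda)(1-2/\lambda)}$. We replace the dependence on $m$ and $n$ by a dependence on density alone. For every fixed rational $\lambda>2$ and $\epsilon>0$, we give a randomized polynomial-time algorithm with ratio $(2/\gamma)^\epsilon$, where $\gamma$ is the mean weight of an optimal bi-clique divided by its largest weight. No assumption is made on the size of the bi-clique or on the rest of the matrix. If the weights in an optimal bi-clique have a bounded coefficient of variation, the ratio can be made arbitrarily close to one, and the exponent of the running time depends only on $\lambda$. For rational $1<\lambda\le 2$, a known linear programming argument adapts to give the exact optimum. The results are theoretical, and the polynomial exponents for $\lambda>2$ are large.

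**Keywords:** approximation algorithm, bi-clique, dense subgraph, imaging-genetics, random sampling

## 1 Introduction

Voxel-wise genome-wide association studies produce a very large matrix of association strengths between SNPs and voxels. Wu et al. (2021) summarize this matrix by an imaging-genetics dense bi-clique (IGDB), a submatrix that balances size against mean weight through a parameter $\lambda$. Their Theorem 1 bounds the loss of greedy peeling by a power of $mn$ whenever $\lambda\ne2$. At $\lambda=4$, for example, the ratio is $2(mn)^{1/8}$. The guarantee therefore weakens as SNPs and voxels are added, even when the bi-clique itself is unchanged.

The case $\lambda=2$ is solvable exactly (Charikar, 2000). The closest earlier work for other values is that of Kawase and Miyauchi (2018), who treat the one-set analogue. They solve it exactly for concave size penalties and obtain polynomial ratios for convex powers. Densest $k$-subgraph algorithms also give polynomial ratios (Bhaskara et al., 2010). The objective is the restriction of the $\ell_{\lambda/(\lambda-1)}\to\ell_\lambda$ norm problem to indicator vectors. For nonnegative matrices, that norm is tractable when $\lambda\le2$ (Bhaskara and Vijayaraghavan, 2011; Pirazzini and Spielman, 2026). For $\lambda>2$ it is hypercontractive, and the algorithms of Guth et al. (2025) and Hopkins and Tiegel (2026) for such norms of general matrices lose a power of the dimension.

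Sampling gives approximation schemes for dense problems (Arora et al., 1999; Frieze and Kannan, 1999; Alon et al., 2003). Their additive error is proportional to $mn$, so they are informative when the solution occupies a constant fraction of the matrix. The additive scheme of Barman (2015) handles dense bipartite subgraphs of any size, but takes quasi-polynomial time in general.

In this article, we obtain a polynomial-time guarantee that depends only on the density of the bi-clique, and on that only through an arbitrarily small power. The proof has three steps. We first enclose a nearly equally good part of the bi-clique in a window that exceeds it in size by a factor polynomial in the inverse density. We then sample the window down to a matrix whose dimensions are polynomial in the inverse density. Finally, we solve the sampled problem to within an arbitrarily small power of its own dimensions. All proofs are in the Appendix.

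## 2 Motivating Example

Greedy peeling can lose a polynomial factor even against a complete bi-clique. Let $\lambda>2$ and let $s$ be a prime. Take the disjoint union of $K_{s,s}$ and the incidence graph of a projective plane of order $s$. The latter is $(s+1)$-regular, has $s^2+s+1$ vertices on each side, and contains no 4-cycle. The objective value of $K_{s,s}$ is $s^{2/\lambda}$.

Each peeling step deletes a minimum-degree vertex from one side. While the plane is intact, the current value is $O(s^{4/\lambda-1})$. A vertex of the plane can first be deleted only after one side of $K_{s,s}$ is exhausted, so all later edges belong to the plane. A subgraph of the plane with side sizes $a\le b$ has at most
$$\min\{a(s+1),\ a\sqrt b+b\}\le (ab)^{3/4}+(s+1)^{1/\lambda}(ab)^{1-1/\lambda}$$
edges. Peeling thus returns a value $O(s^{1/\lambda}+s^{4/\lambda-1})$, which is polynomially smaller than $s^{2/\lambda}$. A dimension-free guarantee needs a different algorithm.

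## 3 Methods

### 3.1 Background and notations

Let $W=(w_{uv})$ be a nonzero matrix of nonnegative rational weights, with row set $U$ and column set $V$, where $|U|=m$ and $|V|=n$. Signed statistics are replaced by their absolute values. A *block* is a pair of nonempty sets $S\subseteq U$ and $T\subseteq V$. Write
$$w(S,T)=\sum_{u\in S,\,v\in T}w_{uv},\qquad \bar w(S,T)=\frac{w(S,T)}{|S||T|}.$$
For fixed rational $\lambda>1$, put $\alpha=1-1/\lambda$ and
$$f_\lambda(S,T)=\frac{w(S,T)}{(|S||T|)^\alpha}=\bar w(S,T)\,(|S||T|)^{1/\lambda},\qquad f^*_\lambda=\max_{S,T}f_\lambda(S,T).\tag{1}$$

The objective of Wu et al. (2021) is $d_\lambda=\lambda\log f_\lambda$. Rescaling $W$ shifts $d_\lambda$ by a constant, so we read all approximation ratios, including theirs, on the scale of $f_\lambda$.

The *density* of a block of positive weight is
$$\gamma(S,T)=\frac{\bar w(S,T)}{\max_{u\in S,\,v\in T}w_{uv}}\in\Big[\frac1{|S||T|},\,1\Big].$$
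For a binary matrix, this is the usual edge density. For $b>0$, let $W^b$ be the capped matrix with entries $\min\{w_{uv}/b,1\}$, and let $\bar w^b$ and $f^b_\lambda$ be its mean weight and objective. Then $f_\lambda\ge b f_\lambda^b$. Running times count arithmetic operations and random draws.

### 3.2 Balanced blocks, dominant blocks and windows

For the rest of Section 3, assume $\lambda>2$ and that all entries lie in $[0,1]$. Put $\kappa=\lceil2\lambda\rceil$. A block $(S,T)$ is *balanced* if
$$w(S',T')\le w(S,T)\sqrt{\frac{|S'||T'|}{|S||T|}}\qquad\text{for all }S'\subseteq S,\ T'\subseteq T.\tag{2}$$
It is *dominant* if
$$\bar w(A,B)^\kappa\,|A||B|\le2^\kappa|S||T|\qquad\text{for all blocks }(A,B).\tag{3}$$
A block that maximizes $f_\mu$ among its own sub-blocks, for some $\mu\ge2$, is balanced. A global maximizer of $f_\kappa$ is both balanced and dominant.

Fix a density level $g\in\{1/2,1/4,\dots\}$ and an accuracy $\eta\in(0,1]$. Let $h$ be the least positive integer with $2^{-h}\le1-2^{-\eta}$, and set
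$$k=\kappa+1,\qquad a_0=6k+6,\qquad J=\lceil a_0/\eta\rceil,\qquad \theta=g^{a_0+h+2}.$$
A *seed* consists of integers $1\le s\le m$ and $1\le t\le n$ and rows $u_1,\dots,u_k$, not necessarily distinct. Starting from
$$A_0=\emptyset,\qquad B_0=\{v:\ w_{u_iv}\ge g/2\text{ for all }i\},$$
define
$$A_{j+1}=A_j\cup\{u:w(\{u\},B_j)\ge\theta t\},\qquad B_{j+1}=B_j\cup\{v:w(A_j,\{v\})\ge\theta s\}.\tag{4}$$
The *window* of the seed is $(A_J,B_J)$. Common neighborhoods of a few vertices are a standard device (Bhaskara et al., 2010; Fox and Sudakov, 2011), and (4) is a thresholded form of region growing (Awerbuch, 1985).

### 3.3 Graph properties of dense blocks

The first lemma finds a window in which a good block carries substantial weight, however small that block is relative to $W$.

**Lemma 1.** *There is a constant $a_1=a_1(\lambda,\eta)$ with the following property. If $(S,T)$ is balanced and dominant and $\bar w(S,T)\ge g$, then some window $(A,B)$ contains a block $(S',T')$ with*
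$$f_\lambda(S',T')\ge g^{2\eta}f_\lambda(S,T)\qquad\text{and}\qquad w(S',T')\ge g^{a_1}|A||B|.$$

Such a window can be sampled. For a matrix $M$ with $m'$ rows and $n'$ columns, let $\tilde f_M$ be its objective (1) divided by $(m'n')^{1/\lambda}$. The next lemma is a version, for this objective, of the sampling principle for dense problems cited in Section 1.

**Lemma 2.** *Let $M$ have entries in $[0,1]$. Form $M'$ from $q$ independent uniformly chosen rows of $M$, treating repetitions as distinct rows. With probability at least $7/8$, every nonempty column set $T$ satisfies*
$$\Big|\max_S\tilde f_M(S,T)-\max_S\tilde f_{M'}(S,T)\Big|\le(64/\sqrt q)^{1/\lambda}.$$

Exhaustive search on the sample would take time exponential in a power of $1/g$. The third lemma avoids this cost.

**Lemma 3.** *For every $\delta>0$, there are a constant $c$ and a deterministic algorithm that approximates $f^*_\lambda$ within a factor $q^\delta$, in time $q^c$, on every nonnegative $q\times q$ matrix with $q\ge2$. The algorithm returns a block attaining this guarantee.*

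## 4 Estimation

### 4.1 IGDB estimation for λ > 2

A *best response* to a row set is a column set that maximizes the objective with those rows fixed, and conversely. It is found by sorting the weighted degrees and testing all prefixes.

**Algorithm 1.** Input: $W$, $\lambda>2$, $\epsilon\in(0,1]$ and $\gamma_0\in(0,1]$.

*Procedure* SEARCH$(W',g,\eta)$. Set $a_2=\lceil2\lambda(a_1+h+3)\rceil+12$ and $q=g^{-a_2}$. For each window of $W'$ with both sides nonempty:

1. Let $M$ be the submatrix of $W'$ on the window. Sample $q$ rows of $M$ to form $M'$, then $q$ columns of $M'$ to form $M''$.
2. Apply Lemma 3 to $M''$ with $\delta=\eta/a_2$, obtaining $(S'',T'')$.
3. Let $T$ be a best response to $S''$ in $M'$, and let $S$ be a best response to $T$ in $M$. Record $(S,T)$.

*Main loop.* For each positive entry $b$ of $W$:

- (a) Run SEARCH$(W^b,g,1/4)$ for all powers of two $g\in[1/(2mn),\,1/2]$.
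- (b) Run SEARCH$(W^b,g,\epsilon/4)$ for all powers of two $g\in[\gamma_0/2,\,1/2]$.

Output the recorded block $(\hat S,\hat T)$ with the largest $f_\lambda$ in $W$.

Pass (b) gives an accurate answer when the target block is dominant. When it is not, a much better block exists, and the coarse pass (a) suffices. As a result, the output competes with every block of density at least $\gamma_0$, whether or not that block is optimal.

**Theorem 1.** *Fix rational $\lambda>2$ and $\epsilon\in(0,1]$. Algorithm 1 runs in time $(mn)^{c_1}(2/\gamma_0)^{c_2}$, where $c_1$ depends only on $\lambda$, and $c_2$ only on $\lambda$ and $\epsilon$. With probability at least $3/4$,*
$$f_\lambda(\hat S,\hat T)\ \ge\ \Big(\frac{\gamma(S,T)}2\Big)^{\epsilon}f_\lambda(S,T)\qquad\text{for all blocks with }\gamma(S,T)\ge\gamma_0.\tag{5}$$
*More generally, on the same event,*
$$f_\lambda(\hat S,\hat T)\ \ge\ \Big(\frac{\bar w^b(S,T)}2\Big)^{\epsilon}\,b\,f^b_\lambda(S,T)\tag{6}$$
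*for every positive entry $b$ of $W$ and every block with $\bar w^b(S,T)\ge\gamma_0$.*

Keeping the best of $r$ independent runs reduces the failure probability to $4^{-r}$. Taking $\gamma_0=1/(mn)$ covers every input.

**Corollary 1.** *Fix rational $\lambda>2$ and $\epsilon>0$. There is a randomized polynomial-time algorithm for (1) with approximation ratio*
$$\big(2/\gamma(S^*,T^*)\big)^\epsilon\ \le\ (2|S^*||T^*|)^\epsilon,$$
*where $(S^*,T^*)$ is any optimal block.*

Test statistics can have a few extreme values, which make $\gamma$ small. Inequality (6) allows these values to be capped.

**Corollary 2.** *Fix rational $\lambda>2$, $C\ge1$ and $\delta\in(0,1/2]$. Suppose the entries of some optimal block have mean square at most $C$ times their squared mean. Then a block of value at least $(1-\delta)^2f^*_\lambda$ can be found with probability at least $3/4$ in time $O((mn)^{c_1})$. The exponent $c_1$ does not depend on $C$ or $\delta$.*

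The hypothesis holds whenever an optimal block has density at least $1/C$.

### 4.2 IGDB estimation for λ ≤ 2

For completeness, we also cover the other two cases of Theorem 1 in Wu et al. (2021). The argument adapts the linear programs of Charikar (2000) and Kawase and Miyauchi (2018) to two sides.

**Proposition 1.** *For fixed rational $1<\lambda\le2$, a maximizer of (1) can be found in deterministic polynomial time.*

## 5 Discussion

For fixed $\lambda>2$, the loss in extracting an IGDB in polynomial time can be bounded by its density alone. Bi-cliques of constant density admit an approximation scheme at every size. Given a density bound $\gamma_0=(mn)^{-o(1)}$, the running time is $(mn)^{c_1+o(1)}$ for every fixed accuracy.

The result has limitations. The exponents are large, so Algorithm 1 is not a practical replacement for peeling, and we report no experiments. If the optimal density is polynomially small in $mn$, the ratio is still a small power of $mn$, and we do not determine whether that is necessary. Finally, the guarantee concerns the objective value. It does not assert that the output has density at least $\gamma_0$ or that it recovers a planted block.

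## Appendix: Proofs

### A.1 Proof of Lemma 1

Use $s=|S|$ and $t=|T|$ in the seed.

*Choice of rows.* For $v\in V$, let $p_v=\bar w(S,\{v\})$, and let $r_v$ be the fraction of $u\in S$ with $w_{uv}\ge g/2$. Then $p_v\ge gr_v/2$. Since $p_v\le r_v+g/2$, the average of $r_v$ over $T$ is at least $g/2$.

Applying (3) with $A=S$ gives $|\{v:p_v\ge y\}|\le(2/y)^\kappa t$ for $y>0$. Hence
$$\sum_{v\in V}p_v^k=\int_0^1ky^{k-1}\,|\{v:p_v\ge y\}|\,dy\le k2^\kappa t.$$
Choose $u_1,\dots,u_k$ independently and uniformly from $S$, and put $Z=w(S,B_0\cap T)/(st)\in[0,1]$. Using $g\le1/2$ and Jensen's inequality,
$$\mathbb E|B_0|=\sum_vr_v^k\le(2/g)^kk2^\kappa t\le g^{-4k}t,$$
$$\mathbb EZ=\frac1t\sum_{v\in T}p_vr_v^k\ge(g/2)^{k+2}\ge g^{2k+4}.$$
Thus $\mathbb P(Z\ge g^{2k+5})\ge g^{2k+5}$, while Markov's inequality gives $\mathbb P(|B_0|>g^{-a_0}t)\le g^{2k+6}$. We can therefore fix rows for which
$$Z\ge g^{a_0}\qquad\text{and}\qquad|B_0|\le g^{-a_0}t.$$

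*Size of the window.* Let $\Lambda_j=\max\{1,|A_j|/s,|B_j|/t\}$, and let $A'=\{u:w(\{u\},B_j)\ge\theta t\}$. If $A'$ is nonempty, then $\bar w(A',B_j)\ge\theta t/|B_j|$, so (3) yields
$$|A'|\le(2/\theta)^\kappa(|B_j|/t)^{\kappa-1}s.$$
The same argument applies to columns. Therefore
$$\Lambda_{j+1}\le\Lambda_j+(2/\theta)^\kappa\Lambda_j^{\kappa-1}.$$
Since $\Lambda_0\le g^{-a_0}$ and $2\le1/g$, induction gives $\Lambda_J\le g^{-a}$ for a constant $a=a(\lambda,\eta)$.

*A good block in the window.* Put $S_j=A_j\cap S$ and $T_j=B_j\cap T$, with relative sizes $\sigma_j=|S_j|/s$ and $\tau_j=|T_j|/t$. Let
$$e_j=1-\frac{w(S\setminus S_j,\ T\setminus T_j)}{w(S,T)}$$
be the fraction of the block's weight incident to $S_j\cup T_j$. Then $g^{a_0}\le e_0\le\dots\le e_J\le1$. By (2) and the Cauchy–Schwarz inequality,
$$1-e_j\le\sqrt{(1-\sigma_j)(1-\tau_j)}\le1-\sqrt{\sigma_j\tau_j}.$$
As $\alpha>1/2$, it follows that
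$$(\sigma_j\tau_j)^\alpha\le e_j.\tag{7}$$

Consider a pair $(u,v)$ counted by $e_j$ that lies outside $S_{j+1}\times T_{j+1}$. Either $v\in T_j$ and $u\notin A_{j+1}$, or $u\in S_j$ and $v\notin B_{j+1}$. By (4), such pairs have total weight at most
$$2\theta st\le 2g^{h+1}e_j\,w(S,T)\le2^{-h}e_j\,w(S,T).$$
Since $1-2^{-h}\ge2^{-\eta}\ge g^\eta$, we obtain
$$w(S_{j+1},T_{j+1})\ge g^\eta e_j\,w(S,T).\tag{8}$$

The product of the $J$ ratios $e_j/e_{j+1}$ is at least $g^{a_0}$, so one of them is at least $g^\eta$. For that $j$, take $(S',T')=(S_{j+1},T_{j+1})$. By (7) and (8),
$$f_\lambda(S',T')\ge g^\eta\frac{e_j}{e_{j+1}}f_\lambda(S,T)\ge g^{2\eta}f_\lambda(S,T).$$
Also $w(S',T')\ge g^{a_0+2}st\ge g^{a_0+2+2a}|A_J||B_J|$. Take $a_1=a_0+2+2a$. ∎

### A.2 Proof of Lemma 2

We use two standard facts (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\varepsilon_i$ be independent uniform signs.

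- *Symmetrization.* For i.i.d. points $u_i$ and a bounded function class $\mathcal H$,
$$\mathbb E\sup_{\psi\in\mathcal H}\Big|\frac1q\sum_i\psi(u_i)-\mathbb E\psi\Big|\le2\,\mathbb E\sup_{\psi\in\mathcal H}\Big|\frac1q\sum_i\varepsilon_i\psi(u_i)\Big|.$$
- *Contraction.* Composing all functions in $\mathcal H$ with a 1-Lipschitz map that fixes zero increases the expectation on the right by a factor of at most 2.

Let $M$ have $n'$ columns. For a column set $T$, put $\tau=|T|/n'$ and $z_T(u)=\frac1{n'}\sum_{v\in T}M_{uv}\in[0,\tau]$. Write $\mathrm{av}$ and $\mathrm{av}'$ for averages over the rows of $M$ and $M'$, and let
$$\xi=\sup_{T,\ 0\le y\le1}\big|\mathrm{av}(z_T-y)_+-\mathrm{av}'(z_T-y)_+\big|.$$
The two facts and a second-moment bound give
$$\mathbb E\xi\le4\,\mathbb E\Big[\frac1{n'}\sum_v\Big|\frac1q\sum_i\varepsilon_iM_{u_iv}\Big|+\Big|\frac1q\sum_i\varepsilon_i\Big|\Big]\le\frac8{\sqrt q}.$$
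Hence $\xi\le64/\sqrt q$ with probability at least $7/8$.

Fix $T$, and for $0\le\sigma\le1$ let
$$H(\sigma)=\min_{0\le y\le1}\{\sigma y+\mathrm{av}(z_T-y)_+\}.$$
This is the contribution to $\mathrm{av}\,z_T$ from the top $\sigma$ fraction of rows, interpolated linearly between whole rows. For any $c\ge0$, the function $H(\sigma)-c\sigma^\alpha$ is convex on each linear piece of $H$. It is thus nonpositive on a piece whenever it is nonpositive at both endpoints. Therefore
$$\max_S\tilde f_M(S,T)=\sup_{0<\sigma\le1}\frac{H(\sigma)}{(\sigma\tau)^\alpha}.$$
The same identity holds for $M'$ with the corresponding function $H'$. Both $H(\sigma)$ and $H'(\sigma)$ lie in $[0,\sigma\tau]$, and they differ by at most $\xi$. So
$$|H(\sigma)-H'(\sigma)|\le\min\{\xi,\sigma\tau\}\le\xi^{1/\lambda}(\sigma\tau)^\alpha,$$
which proves the lemma. ∎

### A.3 Proof of Lemma 3

First consider a binary matrix with nonempty edge set $E$. Put $N=q^2$ and $\ell=\lfloor\log_2N\rfloor+1$. For nonempty $F\subseteq E$, let $X(F)$ and $Y(F)$ be its sets of left and right endpoints, and define
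$$\phi(F)=\log|F|-\alpha\log|X(F)|-\alpha\log|Y(F)|.$$
The block $(X(F),Y(F))$ has value at least $e^{\phi(F)}$.

*Regular parts.* Call $F$ *regular* if its left degrees are at most $2\ell^2|F|/|X(F)|$ and its right degrees are at most $2\ell^2|F|/|Y(F)|$. Every $F$ splits into at most $\ell^3$ regular parts, a simple case of the partitions studied by Alon et al. (2007).

To see this, classify edges by the dyadic ranges of their two endpoint degrees in $F$. The largest class $F'$ has at least $|F|/\ell^2$ edges. If its left range is $[d,2d)$, then $|X(F')|\le|F|/d\le\ell^2|F'|/d$. The same holds on the right, so $F'$ is regular. Remove it and repeat. After $\ell^3$ rounds, at most $Ne^{-\ell}<1$ edges remain. Break ties by a fixed rule, and call the resulting sets the *parts* of $F$.

*The candidates.* Fix an integer $L\ge2$. Let $\mathcal D_L(F)$ consist of the one-edge subsets of $F$. For $j=L-1,\dots,1$, define a *$j$-move* from $F$ as follows.

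1. Choose $F'\in\mathcal D_{j+1}(F)$.
2. Keep either the edges of $F$ with left endpoint in $X(F')$, or those with right endpoint in $Y(F')$.
3. Pass to one part of the retained set.

Let $\mathcal D_j(F)$ consist of the sets reachable from $F$ in at most $2L^2$ such moves, including $F$ itself.

Enumerate all chains $F_0\supseteq\dots\supseteq F_L$ in which $F_0$ is a part of $E$ and $F_{j+1}\in\mathcal D_{j+1}(F_j)$. All their members are regular. Return the best block $(X(F_j),Y(F_j))$ encountered.

If $n_j$ is the maximum number of choice sequences defining members of $\mathcal D_j(F)$, then $n_L\le N$ and $n_j\le(1+2Nn_{j+1})^{2L^2}$. The running time is therefore polynomial for fixed $L$.

*A good chain.* Let $Q$ be the edge set of an optimal block, so that $\phi(Q)\ge\log f^*_\lambda$. Choose a part $F_0$ of $E$ such that $P_0=Q\cap F_0$ has at least $|Q|/\ell^3$ edges. Then
$$\log f^*_\lambda\le\phi(P_0)+3\log\ell.\tag{9}$$
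Put $\beta_j=j/L$ and $R=N^{1/L^2}$. Given $\emptyset\ne P_j\subseteq F_j$ with $j<L$, we construct $P_{j+1}\subseteq F_{j+1}$ in two steps.

First, repeatedly delete from $P_j$ any left vertex of current degree below $|P_j|/(4|X(P_j)|)$ and any right vertex of current degree below $|P_j|/(4|Y(P_j)|)$. The thresholds stay fixed throughout. The remaining edge set $Q_j$ has at least $|P_j|/2$ edges.

Second, give each nonempty $F\subseteq F_j$ the score $|Q_j\cap F|/|F|^{\beta_{j+1}}$. This type of score is familiar from the two-ends reduction of Wolff (1995).

- If $j+1<L$, start at $F_j$ and make $(j+1)$-moves as long as some move multiplies the score by more than $R$. The score starts at no less than $1/N$ and never exceeds $N$. The process thus stops within $2L^2$ moves, at a set $F_{j+1}\in\mathcal D_{j+1}(F_j)$.
- If $j+1=L$, let $F_L$ be any single edge of $Q_j$. Its score is 1, which is at least the score of $F_j$.

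Set $P_{j+1}=Q_j\cap F_{j+1}$. The score has not decreased, so $P_{j+1}$ is nonempty and
$$\frac{|P_j|}{|P_{j+1}|}\le2\Big(\frac{|F_j|}{|F_{j+1}|}\Big)^{\beta_{j+1}}.\tag{10}$$

*Endpoint sets shrink.* Let $G$ consist of the edges of $F_j$ with left endpoint in $X(F_{j+1})$. For $j\ge1$, each part of $G$ is one $j$-move away from $F_j$. Apply the stopping rule that defined $F_j$ to each part and sum. Since $P_j=Q_{j-1}\cap F_j$, this gives
$$|P_j\cap G|\le\ell^3R\,|P_j|\,(|G|/|F_j|)^{\beta_j}.$$
For $j=0$, the same bound is trivial. Regularity of $F_j$ gives
$$|G|/|F_j|\le2\ell^2|X(F_{j+1})|/|X(F_j)|.$$
On the other hand, each vertex of $X(P_{j+1})$ has at least $|P_j|/(4|X(P_j)|)$ edges in $Q_j$, and all of them lie in $P_j\cap G$. Combining these three facts,
$$\frac{|X(P_{j+1})|}{|X(P_j)|}\le8\ell^5R\,\Big(\frac{|X(F_{j+1})|}{|X(F_j)|}\Big)^{\beta_j}.\tag{11}$$
The same inequality holds for $Y$.

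*Summation.* From (10), (11) and $\alpha\le1$,
$$\phi(P_j)-\phi(P_{j+1})\le\beta_j\big(\phi(F_j)-\phi(F_{j+1})\big)+\frac1L\log\frac{|F_j|}{|F_{j+1}|}+\log(128\ell^{10}R^2).$$
Sum over $j=0,\dots,L-1$ and use $\phi(P_L)=\phi(F_L)=0$:
$$\phi(P_0)\le\frac1L\sum_{j=1}^L\phi(F_j)+\frac3L\log N+L\log(128\ell^{10}).$$
By (9), some candidate is within a factor $\ell^3(128\ell^{10})^Lq^{6/L}$ of the optimum.

*Weights.* For a nonzero weighted matrix, let $w_{\max}\le f^*_\lambda$ be the largest entry. Entries at most $w_{\max}/(2q^2)$ contribute at most $f^*_\lambda/2$ to the value of any block. The other entries fall into $p=\lceil\log_2(2q^2)\rceil$ classes, within each of which weights differ by a factor of at most 2. One class contributes at least $f^*_\lambda/(2p)$ to the optimal block. Running the binary algorithm on every class therefore costs only a further factor $4p$.

Choose $L>6/\delta$. The total loss is at most $q^\delta$ once $q$ exceeds a constant depending on $\delta$. For smaller $q$, use exhaustive search. ∎

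### A.4 Proof of Theorem 1

We first analyze one call to SEARCH.

**Claim.** *Let $W'$ have entries in $[0,1]$, and let $(S,T)$ be balanced and dominant in $W'$ with mean weight at least $g$. With probability at least $3/4$, SEARCH$(W',g,\eta)$ records a block whose value in $W'$ is at least $g^{4\eta}$ times that of $(S,T)$.*

Let $M$ be the submatrix on the window from Lemma 1, and put $v=\max\tilde f_M$. The weight bound in that lemma gives $v\ge g^{a_1}$. Put $\zeta=(64/\sqrt q)^{1/\lambda}$. The choice of $a_2$ ensures that
$$4\zeta\le g^{a_1+h+1}\le(1-2^{-\eta})\,g^\eta v.$$
Apply Lemma 2 to the rows of $M$ and then, conditionally on $M'$, to the columns of $M'$. With probability at least $3/4$ both conclusions hold, and then $\max\tilde f_{M''}\ge v-2\zeta$.

Step 2 loses a factor of at most $q^{\eta/a_2}=g^{-\eta}$. Because Lemma 2 is uniform over the fixed side, each best response in Step 3 loses at most $\zeta$ in normalized value. The recorded block therefore has $\tilde f_M$-value at least
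$$g^\eta(v-2\zeta)-2\zeta\ \ge\ g^\eta v-4\zeta\ \ge\ g^{2\eta}v.$$
Together with Lemma 1, this proves the claim.

*Approximation.* Choose $b$ and $(S_0,T_0)$ to maximize the right side of (6) subject to $\gamma:=\bar w^b(S_0,T_0)\ge\gamma_0$. Since $f_\lambda\ge bf^b_\lambda$, it suffices to record a block of $f_\lambda^b$-value at least $(\gamma/2)^\epsilon f^b_\lambda(S_0,T_0)$.

Let $(S,T)$ maximize $f^b_\lambda$ among the sub-blocks of $(S_0,T_0)$. It is balanced in $W^b$. It is no larger than $(S_0,T_0)$ and has no smaller value, so $\bar w^b(S,T)\ge\gamma$.

*Case 1: $(S,T)$ is dominant in $W^b$.* Let $g$ be the largest power of two not exceeding $\min\{\gamma,1/2\}$. Then $g\ge\gamma/2$, so pass (b) includes this value. The claim with $\eta=\epsilon/4$ gives the required block.

*Case 2: $(S,T)$ is not dominant in $W^b$.* Let $(A,B)$ maximize $f^b_\kappa$, and put $\mu=\bar w^b(A,B)$. This block is balanced and dominant. The failure of (3) for $(S,T)$ gives
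$$\mu^\kappa|A||B|>2^\kappa|S||T|.$$
In particular $\mu\ge1/(mn)$, so pass (a) includes a value $g\in[\mu/2,\mu]$. By the claim with $\eta=1/4$, with probability at least $3/4$ it records a block of $f_\lambda^b$-value at least
$$\frac\mu2f^b_\lambda(A,B)=\frac12\big(\mu^{2\lambda}|A||B|\big)^{1/\lambda}\ge\frac12\big(\mu^\kappa|A||B|\big)^{1/\lambda}\ge(|S||T|)^{1/\lambda}\ge f^b_\lambda(S,T).$$
This is again sufficient, so (6) holds. Taking $b$ to be the largest entry of a block gives (5).

*Running time.* There are $m^{k+1}n$ seeds. Each window takes $O(Jmn)$ operations to construct. Sampling, Lemma 3 and the best responses take $(mn)^{O(1)}g^{-c}$ operations, where $c=c(\lambda,\eta)$. Constant factors are absorbed because $g\le1/2$.

In pass (a), $\eta=1/4$ and $1/g\le2mn$, so the exponent depends only on $\lambda$. In pass (b), $1/g\le2/\gamma_0$. There are at most $mn$ values of $b$, and the stated bound follows. ∎

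### A.5 Proof of Corollary 2

Let the optimal block $(S,T)$ have mean weight $\mu$. By the mean-square assumption, entries exceeding $C\mu/\delta$ carry at most a $\delta$ fraction of its weight. Let $b>0$ be the largest of its remaining entries. Then
$$bf^b_\lambda(S,T)\ge(1-\delta)f^*_\lambda,\qquad \bar w^b(S,T)\ge\frac{(1-\delta)\mu}{b}\ge\frac{\delta}{2C}.$$
Apply (6) with $\gamma_0=\delta/(2C)$ and a constant $\epsilon$ small enough that $(\gamma_0/2)^\epsilon\ge1-\delta$. ∎

### A.6 Proof of Proposition 1

For all integers $1\le s\le m$ and $1\le t\le n$, solve the linear program
$$\max\sum_{u,v}w_{uv}z_{uv}\quad\text{subject to}\quad z_{uv}\le x_u,\quad z_{uv}\le y_v,\quad\sum_ux_u=s,\quad\sum_vy_v=t,$$
with all variables in $[0,1]$. Test all level sets $S_r=\{u:x_u\ge r\}$ and $T_r=\{v:y_v\ge r\}$. Each program gives at most $m+n$ distinct blocks.

Take $s$ and $t$ to be the side sizes of an optimal block, and let $r$ be uniform on $(0,1]$. Then $\mathbb E\,w(S_r,T_r)\ge f^*_\lambda(st)^\alpha>0$. Since $\alpha\le1/2$, the function $(x,y)\mapsto(xy)^\alpha$ is concave on the nonnegative quadrant, so $\mathbb E(|S_r||T_r|)^\alpha\le(st)^\alpha$.

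The variable $w(S_r,T_r)-f^*_\lambda(|S_r||T_r|)^\alpha$ is nonpositive and has nonnegative mean, so it vanishes almost surely. Some level set of positive weight is therefore optimal. ∎

## References

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences* **67,** 212–243.

Alon, N., Newman, I., Shen, A., Tardos, G., and Vereshchagin, N. (2007). Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics* **28,** 134–144.

Arora, S., Karger, D., and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* **58,** 193–210.

Awerbuch, B. (1985). Complexity of network synchronization. *Journal of the ACM* **32,** 804–823.

Barman, S. (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *Proceedings of STOC*.

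Bhaskara, A., Charikar, M., Chlamtac, E., Feige, U., and Vijayaraghavan, A. (2010). Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *Proceedings of STOC*. arXiv:1001.2891.

Bhaskara, A. and Vijayaraghavan, A. (2011). Approximating matrix $p$-norms. In *Proceedings of SODA*. arXiv:1001.2613.

Charikar, M. (2000). Greedy approximation algorithms for finding dense components in a graph. In *Proceedings of APPROX*, pages 84–95.

Fox, J. and Sudakov, B. (2011). Dependent random choice. *Random Structures & Algorithms* **38,** 68–99.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19,** 175–220.

Guth, L., Maldague, D., and Urschel, J. (2025). Estimating the matrix $p\to q$ norm. *SIAM Journal on Matrix Analysis and Applications*.

Hopkins, S. B. and Tiegel, S. (2026). Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.

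Kawase, Y. and Miyauchi, A. (2018). The densest subgraph problem with a convex/concave size function. *Algorithmica* **80.** arXiv:1703.03603.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Pirazzini, M. and Spielman, D. A. (2026). A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices. arXiv:2611.09601.

Wolff, T. (1995). An improved bound for Kakeya type maximal functions. *Revista Matemática Iberoamericana* **11,** 651–674.

Wu, Q., Zhang, Y., Huang, X., Ma, T., Hong, L. E., Kochunov, P., and Chen, S. (2021). A multivariate to multivariate approach for voxel-wise genome-wide association analysis. *bioRxiv*, doi:10.1101/2021.11.02.467021.
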